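# Polynomial Certificates and Multi-Distribution Property Testing: Intermediate Rates and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples it takes to test a property of $d$ distributions over an alphabet of size $k$, for fixed $d$ and fixed accuracy. Each property requires every symbol's vector of probabilities, multiplied by $k$, to lie in a closed set $V\subseteq\mathbb R_+^d$ that does not depend on $k$. Familiar examples either admit a *polynomial saving*, meaning that at each accuracy $O(k^{1-\delta})$ samples suffice for some $\delta>0$, or take $\Theta(k/\log k)$ samples. Under a nondegeneracy condition on $V$, called adjustability, we show that a polynomial saving exists exactly when $V$ has certain polynomial certificates. Otherwise the complexity is $k^{1-o(1)}$ at every sufficiently fine accuracy.

Our main result is that no algorithm can tell these cases apart. This holds for a fixed, large $d$ and for adjustable sets given by finitely many polynomial inequalities with rational coefficients. We also find the smallest $d$ at which the two familiar behaviors stop being the only ones for such semialgebraic sets. They are the only ones for one distribution. For two distributions, each rate $\Theta(k/\log^3k),\Theta(k/\log^5k),\ldots$ occurs. For three distributions, so does $k\exp(-\Theta(\sqrt{\log k}))$.

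**Keywords:** Distribution Testing; Sample Complexity; Polynomial Approximation; Undecidability

## 1. Introduction

The known sample complexities of natural label-invariant problems fall into two groups. At fixed accuracy, uniformity testing takes $\Theta(k^{1/2})$ samples (Paninski, 2008). Closeness and mixture testing take $\Theta(k^{2/3})$ (Batu et al., 2000; Chan et al., 2014; Aliakbarpour et al., 2019b). Testing the independence of two bits given a $k$-valued variable takes $\Theta(k^{6/7})$ (Canonne et al., 2018). In the other group, entropy, support size, and $\ell_1$ distance all take $\Theta(k/\log k)$ samples to estimate (Valiant and Valiant, 2011a,b). The same barrier appears in testing that no probability is too small (Aliakbarpour et al., 2019a).

Hao and Li (2020) set out to understand the general landscape for properties of any number of distributions. They showed that, for fixed $d$ and accuracy, every additive Lipschitz property can be estimated from $O(k/\sqrt{\log k})$ samples. They also contrasted such general estimators with collision-based testers, which are designed one task at a time and can be more efficient. This contrast raises three questions.

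1. Which multi-distribution properties can be tested with polynomially fewer than $k$ samples?
2. Can the answer be computed from the formula defining the property?
3. When there is no polynomial saving, is the complexity always $k/\log k$?

The last question needs a restriction, since padding produces arbitrary rates if the definition of the property may change with $k$. We therefore apply one fixed constraint to the rescaled probabilities of every symbol. For the last two questions we further require that the constraint be semialgebraic.

We answer all three questions in this setting, assuming the adjustability condition of Section 3. One collision-based tester achieves a polynomial saving whenever any tester does, and this happens exactly when certain polynomials exist. Whether they exist is undecidable: every Diophantine equation yields a property that has a polynomial saving if and only if the equation is solvable. Finally, the answer to the third question is yes for one distribution and no for two.

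Thus the general landscape has an exact description, but no effective one. To our knowledge, neither the undecidability nor the intermediate rates were previously known for semialgebraic properties.

**Paper outline** Section 2 gives examples, and Section 3 states the results. Section 4 describes the tester and the ideas behind the proofs. Section 5 discusses earlier work. All proofs appear in the appendices, which are outlined in Appendix A.

## 2. Four Examples of Pointwise Properties

**Notation** Let $\Delta_k$ be the set of distributions over $[k]=\{1,\ldots,k\}$. For $p=(p_1,\ldots,p_d)\in\Delta_k^d$, the *row* of symbol $j$ is
$$x_j:=k\,(p_1(j),\ldots,p_d(j))\in\mathbb R_+^d .$$
The rows average to $\mathbf 1=(1,\ldots,1)$. For a generic point $x$, we write $x^{(i)}$ for its coordinates and $|x|$ for its $\ell_1$ norm. All distances are in $\ell_1$. We put $w(x):=1+|x|$, which is an affine function on $\mathbb R_+^d$.

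A closed set $V\subseteq\mathbb R_+^d$ defines the *pointwise property* that all rows lie in $V$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

### UNIFORMITY, MIN-ENTROPY, AND BIGNESS

For $d=1$, the set $V=\{1\}$ expresses uniformity. The set $[0,2]$ says that the min-entropy is at least $\log(k/2)$. The set $[1/2,\infty)$ says that every probability is at least $1/(2k)$, a property known as bigness.

### CLOSENESS AND MIXTURES

The constraint $x^{(1)}=x^{(2)}$ says that $p_1=p_2$. The constraint $x^{(1)}=\sum_{i\ge2}\alpha_ix^{(i)}$ says that $p_1$ is the mixture of the other distributions with given weights $\alpha_i$.

### COMMON SUPPORT AND DOMINATION

The constraint $\min_ix^{(i)}=0$ says that no symbol is shared by all $d$ distributions. Equivalently, the intersection kernel and the common support coverage of Hao and Li (2020) vanish. The constraint $x^{(1)}\le2x^{(2)}$ says that $p_2=(p_1+q)/2$ for some distribution $q$.

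### TEMPERED PAIRS

For an integer $a\ge2$, let
$$\Gamma_a(\tau):=\Big(\frac{2\tau^a}{2^a+3^a},\ \frac{2\tau}{5}\Big),\qquad V_a:=\Gamma_a([1,\infty)).$$
This property says that $p_1$ is a prescribed multiple of the $a$-th power of $p_2$, and that $p_2$ gives every symbol probability at least $2/(5k)$.

## 3. Main Results

**Definitions** Let $f:\mathbb R_+^d\to[0,\infty)$ be 1-Lipschitz, with nonempty zero set $V$. It defines the additive Lipschitz property
$$F(p):=\frac1k\sum_{j\in[k]}f(x_j).$$
A tester receives $n$ independent samples from each $p_i$. With probability at least $2/3$, it must accept if $F(p)=0$ and reject if $F(p)\ge\varepsilon$. Let $n_f(k,\varepsilon)$ be the least $n$ for which a tester exists. When $f=\operatorname{dist}(\cdot,V)$, we write $F_V$ and $n_V$.

Throughout, $f$ and $\varepsilon\in(0,1]$ are fixed and $k\to\infty$. Implied constants may depend on both. We say that $f$, or $V$, has a *polynomial saving* if for every $\varepsilon$ there is a $\delta>0$ with $n_f(k,\varepsilon)=O(k^{1-\delta})$.

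An *$\eta$-certificate* for $f$ is a real polynomial $P$ such that
$$P\ge f\ \text{ on }\mathbb R_+^d,\qquad P\le\eta w\ \text{ on }V.$$
For example, $\eta+(x^{(1)}-x^{(2)})^2/(4\eta)$ is an $\eta$-certificate for closeness. Bigness has none for small $\eta$, because a certificate would have to be affine with coefficients $O(\eta)$.

**Assumptions** Rows must average to exactly $\mathbf 1$. For a set such as $\{0,\sqrt2\}$ this is impossible, and testing is vacuous. Our lower bounds exclude such effects as follows.

**[Adjustability]** There are a neighborhood $U$ of $\mathbf 1$ in the affine hull of $V$ and maps $\phi_1,\ldots,\phi_K:U\to V$ such that
$$\frac1K\sum_{l=1}^K\phi_l(u)=u\qquad(u\in U),$$
and the square root of each coordinate of each $\phi_l$ is Lipschitz.

This holds whenever $V$ contains a neighborhood of $\mathbf 1$ in its affine hull. For the common-support constraint with $d\ge2$, take $\phi_l(u)=d\,u^{(l)}e_l$. Appendix F verifies it for $V_a$.

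**Theorems and corollaries** The first theorem answers the first question.

**Theorem 1** *Let $f\ge0$ be 1-Lipschitz with nonempty zero set $V$.*

1. *If $f$ has an $\eta$-certificate for every $\eta>0$, then it has a polynomial saving.*
2. *Otherwise, if $V$ is adjustable, then $n_f(k,\varepsilon)=k^{1-o(1)}$ for all sufficiently small $\varepsilon$.*

Our main theorem shows that this criterion cannot be made effective, and neither can any other.

**Theorem 2** *From a polynomial $Q_0$ with integer coefficients, one can compute a closed adjustable semialgebraic set $V\subseteq\mathbb R_+^d$, defined over $\mathbb Q$, with the following properties.*

1. *If $Q_0$ has an integer zero, then $V$ has a polynomial saving.*
2. *Otherwise $n_V(k,\varepsilon)=k^{1-o(1)}$ for all sufficiently small $\varepsilon$.*

*The dimension $d$ depends only on the number of variables of $Q_0$ and a bound on its degree.*

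By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $Q_0(a,y)$ for which the set of $a\in\mathbb N$ admitting an integer solution $y$ is not recursive. Applying Theorem 2 to each $Q_0(a,\cdot)$ gives the following.

**Corollary 1** *There is a fixed $d$ for which no algorithm decides whether a given closed adjustable semialgebraic set $V\subseteq\mathbb R_+^d$, defined over $\mathbb Q$, has a polynomial saving.*

The value of $d$ is large, and we have not tried to minimize it. The remaining results concern $d\le3$.

**Theorem 3** *Let $V\subsetneq\mathbb R_+$ be closed, adjustable, and semialgebraic. If $V$ is bounded, it has a polynomial saving. If $V$ is unbounded, then $n_V(k,\varepsilon)=\Theta(k/\log k)$ for all sufficiently small $\varepsilon$.*

**Theorem 4** *For every integer $a\ge2$, the set $V_a\subseteq\mathbb R_+^2$ is adjustable, and for all sufficiently small $\varepsilon$,*
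$$n_{V_a}(k,\varepsilon)=\Theta\Big(\frac{k}{\log^{2a-1}k}\Big).$$

**Theorem 5** *Let $V=\{x\in\mathbb R_+^3:\ \tfrac14\le x^{(3)}\le4,\ |x^{(2)}-x^{(1)}\sqrt{x^{(3)}}|\le1\}$. For all sufficiently small $\varepsilon$,*
$$n_V(k,\varepsilon)=k\exp\big(-\Theta(\sqrt{\log k})\big).$$

Theorems 2–5 also hold in the usual testing model, where one must reject tuples that are $\varepsilon$-far in $\ell_1$ from every tuple with the property. Appendix I proves this.

## 4. Our Techniques and Testers

We begin with the tester for Theorem 1. Fix a certificate $P(x)=\sum_\alpha c_\alpha x^\alpha$ and rates $t'\le t\le1$. From each distribution, draw two independent batches of sizes $\mathrm{Poi}(t'k)$ and $\mathrm{Poi}(tk)$. The count vectors $N_j'$ and $N_j$ of symbol $j$ have independent Poisson coordinates, with means $t'x_j$ and $tx_j$. Define
$$Y_j:=\begin{cases}\hat P(N_j):=\sum_\alpha c_\alpha\,t^{-|\alpha|}(N_j)_\alpha&\text{if }N_j'=0,\\ f(N_j/t)&\text{otherwise,}\end{cases}\tag{1}$$
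where $(N)_\alpha$ is the product of coordinatewise falling factorials. The tester rejects if $\frac1k\sum_jY_j>\varepsilon/2$. It thus counts collisions among rare symbols and uses the empirical estimator on the others.

The converse is a duality argument. If there is no certificate of degree $L$, then a measure on $V$ and a measure far from $V$ share their first $L$ moments. We work on the Zariski closure of $V$ to avoid a duality gap. Adjustability then turns the two measures into exactly normalized tuples.

Theorem 1 reduces testing to a question about polynomials of linear growth on $V$. For Theorem 2, we parametrize $V$ using variables $\xi,s,y,z$, with $s$ running along a curve that has a cusp. Because of the cusp, some polynomials in the parameters are not polynomials in the coordinates of $\mathbb R^d$. We arrange that $\xi^myz$ is one exactly when the exponent vector $m$ solves a given Diophantine equation. The growth condition then forces every good certificate to use such a monomial with $m\ne0$.

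Intermediate rates arise when certificates exist only up to a radius $R$, with a degree that grows with $R$. For bigness, degree $L$ reaches radius $L^2$. On $V_a$ it reaches $L^{2a}$, and on the set of Theorem 5 it reaches $e^{\Theta(L)}$.

## 5. Prior Results and Technique Comparisons

### 5.1. Property Estimation

Hao and Li (2020) give one upper bound for all additive Lipschitz properties of $d$ distributions, including non-symmetric ones. We treat a symmetric subclass and the easier task of testing for the value zero, but ask for the complexity of each individual property.

**Polynomial approximation and duality** Splitting the sample between a polynomial estimator and a plug-in estimator follows Jiao et al. (2015) and Wu and Yang (2016). Our use of Chebyshev polynomials in Theorem 4 follows Wu and Yang (2019). The duality between approximation and moment matching appears in Lepski et al. (1999), Valiant and Valiant (2011a), Wu and Yang (2016), and Polyanskiy and Wu (2019). Theorem 1 is a one-sided version on an unbounded domain, with a criterion that does not involve $k$.

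### 5.2. Property Testing

Lower bounds from finitely many matched moments are due to Raskhodnikova et al. (2009) and Valiant (2011). The latter is the closest general result. It shows that a canonical tester is essentially optimal for continuous symmetric properties, allowing slack in both thresholds. It does not identify polynomial savings under an exact null hypothesis, since any constant tolerance already raises uniformity testing to $k/\log k$.

Canonne et al. (2018) develop unbiased polynomial statistics for conditional independence. Lerario et al. (2025) and Tamai (2026) test whether directly observed points lie near an algebraic variety. In our problem the points $x_j$ are hidden, and most of them generate no sample at all.

### 5.3. Polynomial Growth and Undecidability

Polynomials of restricted growth on semialgebraic sets are studied by Plaumann and Scheiderer (2012) and Mondal and Netzer (2014). The idea of encoding a Diophantine equation in the exponents of monomials comes from undecidability proofs for linear differential and difference equations (Denef and Lipshitz, 1984; Abramov and Petkovšek, 2012). Our contribution is to realize such a condition through a semialgebraic set and connect it to sample complexity.

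Hatami and Norine (2011) used Hilbert's tenth problem to show that inequalities between graph homomorphism densities are undecidable. The undecidability of learnability in Ben-David et al. (2019) is of a different kind: it is set-theoretic and concerns an uncountable domain.

## Appendix A. Outline

Appendix B analyzes the tester, and Appendix C gives a general lower bound. Appendix D combines them to prove Theorem 1. Appendices E, F, and G prove Theorems 3, 4, and 5. Appendix H proves Theorem 2 and relies only on Appendices B–D. Appendix I compares the two notions of being far from a property.

The letters $c,C$ denote positive constants that may change from line to line and never depend on $k$. We use the following standard facts (Bochnak et al., 1998).

- Sets defined by first-order formulas over the reals are semialgebraic, and a quantifier-free description can be computed.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
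- A semialgebraic function of one variable is polynomially bounded near $+\infty$. If it is bounded, it has a limit there.

## Appendix B. Performance of the Tester

Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. In the next lemma, $P$, $D$, and $t$ may depend on $k$.

**Lemma 1** *Let $\eta=\varepsilon/(8d^2)$, $t\in(0,1]$, and $t'=\eta^2t$. Let $P$ have degree at most $D$, where $D\ge1$, and suppose that*
$$P\ge f\ \text{ on }\mathbb R_+^d,\qquad e^{-t'|x|}P(x)\le\eta w(x)\ \text{ on }V.$$
*There is a constant $C=C(f)$ such that, if $(1+\|P\|)^2(CD/t')^{2D}=o(k)$, then the tester (1) errs with probability $o(1)$. Consequently $n_f(k,\varepsilon)=O(tk)$.*

**Proof** Consider one row $x$, and put $q=\Pr(N'=0)=e^{-t'|x|}$. We have $\mathbb E|N/t-x|^2\le d|x|/t$ and $1-q\le\sqrt{t'|x|}$. Since $\hat P$ is unbiased,
$$\big|\mathbb EY-qP(x)-(1-q)f(x)\big|\le\sqrt{t'|x|}\,\sqrt{d|x|/t}=\eta\sqrt d\,|x|.$$
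The average of $|x_j|$ is $d$. Hence the mean of the statistic is at most $\eta(d+1)+\eta d^{3/2}\le3\varepsilon/8$ when $F(p)=0$. It is at least $7\varepsilon/8$ when $F(p)\ge\varepsilon$.

For the variance,
$$\operatorname{Var}Y\le\mathbb E(Y-f(x))^2\le2q\,\mathbb E\hat P(N)^2+2qf(x)^2+d|x|/t.$$
Here $|\hat P(N)|\le\|P\|((1+|N|)/t)^D$ and $|N|\sim\mathrm{Poi}(t|x|)$. The moment bound $\mathbb E\,\mathrm{Poi}(\lambda)^r\le(\lambda+r)^r$ gives
$$q\,\mathbb E\hat P(N)^2\le\|P\|^2e^{-t'|x|}\big(C(|x|+D/t)\big)^{2D}\le\|P\|^2(CD/t')^{2D}.$$
Also $qf(x)^2\le C/t'^2$. The $Y_j$ are independent, so their average has variance $o(1)$, and Chebyshev's inequality applies.

The hypothesis forces $tk\to\infty$. Thus the two batches together use at most $4tk$ samples per distribution with probability $1-o(1)$. ■

## Appendix C. Indistinguishable Tuples

**Lemma 2** *Let $V$ be adjustable. There is $c=c(V)>0$ such that the following holds for every fixed $\gamma>0$. Suppose that for each large $k$ we are given $t>0$, an integer $L\ge2$, and nonnegative measures $\mu_0,\mu_1$ on $\{x\in\mathbb R_+^d:|x|\le R\}$ satisfying:*

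1. *$\mu_0$ is supported on $V$, $\int w\,d\mu_0=1$, and $\int f\,d\mu_1\ge\gamma$;*
2. *$\mu_0$ and $\mu_1$ agree on all polynomials of degree at most $L$;*
3. *$tk\to\infty$ and $t\sigma^2\to0$, where $\sigma^2:=1+\int|x|^2d\mu_0$;*
4. *$\rho:=2etR/L\le1/2$ and $k\rho^L\to0$.*

*Then $n_f(k,c\gamma)\ge tk/2$ for large $k$.*

**Proof** Choose $\beta\in(0,1)$ so that $U$ contains every point of the affine hull of $V$ within $2\beta d$ of $\mathbf 1$. For $b\in\{0,1\}$, define the probability measure
$$\pi_b:=\beta\mu_b+\big(1-\beta\mu_b(\mathbb R_+^d)\big)\frac1K\sum_l\delta_{\phi_l(\mathbf 1)}.$$
These measures have the same first $L$ moments, and their mean is within $\beta d$ of $\mathbf 1$. Both are supported on the affine hull of $V$, because the square of an affine function vanishing on $V$ integrates to zero under each.

*The tuples.* Let $k_2$ be the least multiple of $K$ that is at least $k/2$, and let $k_1=k-k_2$. Draw the first $k_1$ rows independently from $\pi_b$. Put
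$$u:=\mathbf 1-\frac1{k_2}\sum_{j\le k_1}(x_j-\mathbf 1),\qquad\bar u:=\mathbb Eu.$$
The point $\bar u$ does not depend on $b$ and is within $\beta d$ of $\mathbf 1$. Moreover, $\mathbb E|u-\bar u|^2=O(\sigma^2/k)=o(1)$. So $u\in U$ with probability $1-o(1)$.

On this event, fill the remaining rows with $k_2/K$ copies of each $\phi_l(u)$. The rows then average to exactly $\mathbf 1$ and define a tuple $p\in\Delta_k^d$. Off this event, use $\bar u$ in place of $u$. If $b=0$, all rows lie in $V$. If $b=1$, Chebyshev's inequality gives $F(p)\ge\beta\gamma/3$ with probability $1-o(1)$.

*The observations.* Consider independent Poisson counts with means $tx_j$. The squared Hellinger distance between $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is at most $(\sqrt\lambda-\sqrt{\lambda'})^2$. Therefore replacing each $\phi_l(u)$ by $\phi_l(\bar u)$ changes the law of the counts by at most
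$$C\sqrt{tk}\ \mathbb E|u-\bar u|=O(\sqrt{t\sigma^2})=o(1)$$
in total variation. After this replacement, the last $k_2$ rows are deterministic and do not depend on $b$.

For one of the first $k_1$ rows, expand the exponential in the probability $e^{-t|x|}(tx)^\alpha/\alpha!$ of each count vector $\alpha$. Terms of total degree at most $L$ cancel under $\pi_1-\pi_0$. Summed over $\alpha$, the terms of degree $i$ have total absolute value $(2t|x|)^i/i!$. So the two mixtures are within
$$\sum_{i>L}\frac{(2tR)^i}{i!}\le\sum_{i>L}\rho^i\le\rho^L$$
in total variation. The full observations under $b=0$ and $b=1$ are thus within $k\rho^L+o(1)=o(1)$.

With probability $1-o(1)$, the counts supply at least $tk/2$ independent samples from each $p_i$. A tester using that many samples would distinguish the two cases, which is impossible. Take $c=\beta/3$. ■

We will often obtain the two measures as follows. Fix $x^*\in\mathbb R_+^d\setminus V$, and suppose that a signed measure $\nu$ on $V$ satisfies
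$$\int P\,d\nu=P(x^*)\quad(\deg P\le L),\qquad\int w\,d|\nu|\le C.\tag{2}$$
Divide $\nu_+$ and $\delta_{x^*}+\nu_-$ by $\int w\,d\nu_+\in[1,C]$. The resulting measures satisfy conditions 1 and 2 with $\gamma=f(x^*)/C$.

## Appendix D. Certificates Characterize Polynomial Savings

It is enough for a certificate to dominate $f$ on an algebraic set containing $V$.

**Lemma 3** *Let $G\ge0$ be a polynomial vanishing on $V$, and let $Z=\{x\in\mathbb R_+^d:G(x)=0\}$. If a polynomial $P$ satisfies $P\ge f$ on $Z$ and $P\le\eta w$ on $V$, where $\eta>0$, then $f$ has a $2\eta$-certificate.*

**Proof** For $r\ge1$, define
$$g(r):=\min\Big(\{1\}\cup\{G(x):x\in\mathbb R_+^d,\ |x|\le r,\ \operatorname{dist}(x,Z)\ge1/r\}\Big).$$
This function is positive, nonincreasing, and semialgebraic. Hence $g(r)\ge cr^{-N}$ for some integer $N\ge1$.

Let $D=\max(1,\deg P)$, and suppose that $f(x)-P(x)>\eta$. The function $f-P$ is nonpositive on $Z$ and is $Cw(x)^D$-Lipschitz within distance one of $x$. So $\operatorname{dist}(x,Z)\ge cw(x)^{-D}$, which gives $G(x)\ge cw(x)^{-DN}$.

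Since $f-P\le Cw^D$, the polynomial $P+\eta+C'Gw^{D(N+1)}$ dominates $f$ on $\mathbb R_+^d$ for large $C'$. On $V$ it is at most $2\eta w$. ■

Taking $P=0$ shows that every set cut out of $\mathbb R_+^d$ by polynomial equations has certificates for all $\eta$.

**Proof of Theorem 1** For the first part, apply Lemma 1 to an $\varepsilon/(8d^2)$-certificate of degree at most $D$, with $t=k^{-1/(3D)}$.

For the second part, suppose there is no $2\eta$-certificate. Let $Z$ be the set of common zeros in $\mathbb R_+^d$ of all polynomials vanishing on $V$. By Hilbert's basis theorem, $Z$ has the form required in Lemma 3, with $G$ a sum of squares.

Fix $L\ge3$, and view measures as linear functionals on polynomials of degree at most $L$. Let $E$ be the span of $\{\delta_v:v\in V\}$. By the definition of $Z$, it contains $\delta_x$ for every $x\in Z$. For $\lambda\in E$, set
$$\psi(\lambda):=\sup\Big\{\int f\,d\mu_1-\eta\int w\,d\mu_0:\ \mu_1-\mu_0=\lambda\Big\},$$
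where $\mu_0$ and $\mu_1$ range over finitely supported nonnegative measures on $V$ and $Z$, respectively. Since $V\subseteq Z$, we have $\psi>-\infty$. The function $\psi$ is superadditive and positively homogeneous.

Suppose that $\psi(0)\le0$. Then $\psi(\lambda)\le-\psi(-\lambda)<\infty$, so the Hahn–Banach theorem gives a linear majorant of $\psi$. This majorant has the form $\lambda\mapsto\lambda(P)$ for a polynomial $P$. Testing on $\delta_x$ and $-\delta_v$ gives $P\ge f$ on $Z$ and $P\le\eta w$ on $V$. Lemma 3 then yields a $2\eta$-certificate, a contradiction.

Thus $\psi(0)>0$. After normalization, we obtain fixed measures that satisfy conditions 1 and 2 of Lemma 2 with $\gamma=\eta$. Conditions 3 and 4 hold for $t=k^{-2/L}$. Hence $n_f(k,c\eta)\ge k^{1-2/L}/2$ for large $k$, and $L$ is arbitrary. The empirical estimator gives the matching upper bound $O(k)$. ■

## Appendix E. Basic Case: $d=1$

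**Lemma 4** *For every nonempty compact $I\subset\mathbb R$ and $\eta>0$, some polynomial is at least $\operatorname{dist}(\cdot,I)$ on $\mathbb R$ and at most $\eta$ on $I$.*

**Proof** Choose $B>0$ with $I\subseteq[-B,B]$. By the Weierstrass theorem, some polynomial lies between $\operatorname{dist}(\cdot,I)$ and $\operatorname{dist}(\cdot,I)+\eta/2$ on $[-2B,2B]$. Add $(2x/(3B))^{2N}$ with $N$ large. ■

**Lemma 5** *For all integers $J\ge0$ and $N\ge2$, there is a signed measure $\nu$ on $[1,N^2]$ such that $\int g\,d\nu=g(0)$ whenever $\deg g\le N$, and $\int\tau^Jd|\nu|\le C_J$.*

**Proof** The Lagrange weights at $0$ for the nodes $1,4,\ldots,N^2$ satisfy
$$\prod_{l\le N,\ l\ne i}\Big|\frac{l^2}{l^2-i^2}\Big|=\frac{2(N!)^2}{(N-i)!\,(N+i)!}\le2.$$
Add $J+1$ fixed distinct nodes in $(2,3)$, and let $\nu$ consist of the new Lagrange weights. Each added node $\tau_0$ multiplies the weight at $i^2$ by $\tau_0/(\tau_0-i^2)$. So that weight is $O(i^{-2J-2})$. The weight at $\tau_0$ is at most $C_J\prod_{i\le N}|1-\tau_0/i^2|^{-1}$, which is bounded in $N$. ■

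**Proof of Theorem 3** If $V$ is bounded, apply Lemma 4 and Theorem 1.

Otherwise $V$ contains a ray $[B,\infty)$ with $B>0$. Choose $x^*\in\mathbb R_+\setminus V$, and let $L=\lceil2\log_2k\rceil$. Take the measure of Lemma 5 with $N=L$ and $J=2$, and push it forward by $\tau\mapsto x^*+B\tau$. This gives (2) with $R=CL^2$ and $\sigma^2=O(1)$. Lemma 2 with $t=L/(4eR)$ yields $\Omega(k/\log k)$.

For the upper bound, a distribution can be learned up to relabeling, to any fixed $\ell_1$ accuracy, from $O(k/\log k)$ samples (Han et al., 2018). This suffices because $F_V$ is symmetric and 1-Lipschitz in $\ell_1$. ■

## Appendix F. From $d=1$ to $d=2$: Powers of the Logarithm

We prove Theorem 4. Write $\Gamma(\tau)=\Gamma_a(\tau)=(b_1\tau^a,b_2\tau)$ and $V=V_a$. The map $(\tau_1,\tau_2)\mapsto(\Gamma(\tau_1)+\Gamma(\tau_2))/2$ sends $(2,3)$ to $\mathbf 1$ and has nonzero Jacobian there. So $V$ is adjustable by the inverse function theorem.

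### F.1. Lower Bound

Let $L=\lceil2\log_2k\rceil$. Take the measure of Lemma 5 with $N=aL$ and $J=2a$, and push it forward by $\Gamma$. A polynomial of degree $L$ restricts to one of degree at most $aL$ in $\tau$. Hence (2) holds with $x^*=0$, $R=CL^{2a}$, and $\sigma^2=O(1)$. Lemma 2 with $t=L/(4eR)$ gives $\Omega(k/\log^{2a-1}k)$.

### F.2. Upper Bound

**Reduction to an arc** The curve $Z=\Gamma([0,\infty))$ is cut out of $\mathbb R_+^2$ by one equation. Let $\theta\le\varepsilon/4$ be a positive constant, chosen below. By Lemmas 3 and 1, we can distinguish $F_Z=0$ from $F_Z\ge\theta^2$ with $O(k^{1-\delta})$ samples and error probability $o(1)$. It remains to reject tuples with $F_V\ge\varepsilon$ and $F_Z<\theta^2$.

For such a tuple, let $\Gamma(\tau_j)$ be a point of $Z$ nearest to $x_j$. Since $ab_1+b_2\le1$, we have $\operatorname{dist}(\Gamma(\tau),V)\le(1-\tau)_+$. Thus the average of $(1-\tau_j)_+$ is at least $3\varepsilon/4$, and at least $\varepsilon k/2$ rows have $\tau_j\le1-\varepsilon/4$. At most $\theta k$ rows are farther than $\theta$ from $Z$. Therefore
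$$\text{at least }\varepsilon k/4\text{ rows lie within }\theta\text{ of the arc }\Gamma([0,1-\varepsilon/4]).\tag{3}$$

**The polynomial** Choose a constant $\omega$ with $\cosh(\omega\sqrt\varepsilon/2)\ge1+5/\sqrt\varepsilon$. Set
$$L=\Big\lfloor\frac{\log k}{30}\Big\rfloor,\qquad M=\Big(\frac L\omega\Big)^2,\qquad t=\frac{6L}{b_1M^a}=\Theta(L^{1-2a}).$$
With $T_L$ the Chebyshev polynomial, let
$$g(\tau)=\sum_ig_i\tau^i:=T_L\big(1+2(1-\tau)/M\big).$$
Then $|g|\le1$ on $[1,M+1]$. For $\tau\le1$,
$$g(\tau)=\cosh\big(2L\operatorname{arcsinh}\sqrt{(1-\tau)/M}\big).$$
So for large $k$ we have $g\ge1+5/\sqrt\varepsilon$ on $[0,1-\varepsilon/4]$. All roots of $g$ are positive, so its coefficients alternate in sign, and
$$\sum_i|g_i|r^i=g(-r)\le e^{2\omega\sqrt{1+r}}\qquad(r\ge0).\tag{4}$$

Extend $g$ to the plane by
$$P(x):=\sum_{m\ge0}\sum_{l=0}^{a-1}g_{am+l}\Big(\frac{x^{(1)}}{b_1}\Big)^m\Big(\frac{x^{(2)}}{b_2}\Big)^l,$$
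so that $P\circ\Gamma=g$. By (4), $P$ is bounded on each compact subset of $\mathbb C^2$, uniformly in $k$. By Cauchy's estimates, so is its gradient. We can therefore choose $\theta$, independently of $k$, so that $P\ge5/\sqrt\varepsilon$ on all the rows in (3).

Put $H(x):=e^{-t|x|}P(x)^2\ge0$. Under (3), the average of $H(x_j)$ is at least $6$ for large $k$. On $V$ we have $H\le1$. This is clear for $\tau\le M$. For $\tau\ge M$, inequality (4) gives
$$H(\Gamma(\tau))\le\exp\big(-6L(\tau/M)^a+6L\sqrt{\tau/M}\big)\le1.$$

**The statistic** Let $(\lambda_1,\lambda_2)=tx$, so that $x^{(1)}/b_1=M^a\lambda_1/(6L)$. Expand
$$P(x)^2=\sum_{m\le L,\ l\le2a}c_{m,l}\Big(\frac{\lambda_1}{6L}\Big)^m\lambda_2^l.$$
By (4) with $r=M$, we have $\sum|c_{m,l}|\le e^{6L}(tb_2)^{-2a}$. Define $h(m,l):=c_{m,l}\,m!\,l!\,(6L)^{-m}$, and let $h=0$ outside this range of indices. Then
$$\mathbb E\,h(N_j)=H(x_j),\qquad|h|\le(2a)!\,e^{6L}(tb_2)^{-2a}\le k^{1/4}$$
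for large $k$. The average of $h(N_j)$ thus has variance at most $k^{-1/2}$. Rejecting when it exceeds $3$ completes a tester with $O(tk)$ samples. ■

## Appendix G. The Case $d=3$: Beyond All Powers of the Logarithm

We prove Theorem 5. In this appendix we write points as $(x,y,z)$, so that $V$ is given by $z\in I:=[1/4,4]$ and $|y-x\sqrt z|\le1$. It contains a neighborhood of $\mathbf 1$ and is therefore adjustable.

### G.1. Lower Bound

We use the standard fact that a polynomial of degree $O(L)$, bounded by one on a fixed interval or rectangle, has coefficients at most $C^L$.

Let $r\ge4$ and $R=8r$, and let $V_R$ be the set of points of $V$ with norm at most $R$. Suppose that $\deg P\le L$ and $|P|\le w$ on $V_R$. For $x\in[r/2,2r]$, $v\in[-1,1]$, and $\zeta\in[1/2,2]$, the point $(x,x\zeta+v,\zeta^2)$ lies in $V_R$. The value of $P$ there is a polynomial in $\zeta$ of degree at most $2L$. Extrapolating to $\zeta=-1$ gives
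$$|P(x,v-x,1)|\le C^Lr.$$
Writing $P(x,v-x,1)=\sum h_{i,l}x^iv^l$, we conclude that $|h_{i,l}|\le C^Lr^{1-i}$.

Take $r=C_1^L$ with $C_1$ large. Then the terms with $i\ge2$ contribute at most one in total when $x\in[0,2]$ and $v=3$. So $P(x,3-x,1)$ is within one of an affine function on $[0,2]$. The points with $x=1$ and $x=2$ lie in $V_R$ and have $w=5$. At $x^*=(0,3,1)\notin V$, it follows that $|P(x^*)|\le19$.

The Hahn–Banach and Riesz theorems now give a signed measure on $V_R$ that satisfies (2). Apply Lemma 2 with $L=\lceil\sqrt{\log k}\rceil$ and $t=e^{-2L}/R$, noting that $\sigma^2\le1+R$. This gives $n_V(k,\varepsilon)\ge k\exp(-C\sqrt{\log k})$.

### G.2. Upper Bound

Let $g_L$ be the degree-$L$ Taylor polynomial of $\sqrt z$ at $3$. It has error at most $Ce^{-c_0L}$ on $[1/8,5]$, and $\|g_L\|\le e^{CL}$. Put $u:=y-xg_L(z)$.

For a small constant $\eta_1$, let $A$ and $B$ be the polynomials of Lemma 4 for $[-1,1]$ and $I$, with accuracy $\eta_1$. For an absolute constant $C_0$,
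$$\operatorname{dist}((x,y,z),V)\le A(u)+C_0\,w\cdot\big(B(z)+e^{-c_0L}\big).\tag{5}$$
Indeed, if $z\notin[1/8,5]$, then $B(z)\ge1/8$, while the distance is $O(w)$. Otherwise move $z$ to the nearest $z'\in I$, and then move $y$ into $[x\sqrt{z'}-1,x\sqrt{z'}+1]$. The bound follows from
$$|y-x\sqrt{z'}-u|\le Cx\big(|z-z'|+e^{-c_0L}\big).$$

Let $P$ be the right side of (5), and take $t=e^{-c_0L/2}$. On $V$ we have $|u|\le1+Cxe^{-c_0L}$. Since $A$ is fixed and $e^{-c_0L}/t'\to0$, we get $e^{-t'x}A(u)\le\eta_1+o(1)$ uniformly on $V$. So both inequalities of Lemma 1 hold if $\eta_1$ is small enough and $L$ is large.

Finally, $\deg P=O(L)$ and $\|P\|=e^{O(L)}$. The remaining condition of Lemma 1 reads $e^{O(L^2)}=o(k)$, which holds for $L=\lfloor c\sqrt{\log k}\rfloor$ with $c$ small. Hence $n_V(k,\varepsilon)\le k\exp(-c'\sqrt{\log k})$. ■

## Appendix H. General Case: Encoding Diophantine Equations

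We prove Theorem 2. Let $\mathbb N=\{0,1,\ldots\}$, and suppose that $Q_0$ has $v$ variables. Put
$$Q_1(m_1,\ldots,m_{2v}):=Q_0(m_1-m_2,\ldots,m_{2v-1}-m_{2v}).$$
Let $\ell=4v$. For $m=(m',m'')\in\mathbb N^{2v}\times\mathbb N^{2v}$, define
$$Q(m):=(m_1+\cdots+m_\ell)\,Q_1(m')\,Q_1(m''),$$
and let $D\ge1$ bound its degree. There are two cases.

- If $Q_0$ has no integer zero, then $m=0$ is the only zero of $Q$ in $\mathbb N^\ell$.
- If $Q_0$ has an integer zero, there is a vector $m^*$ of *positive* integers such that $Q(m^*,m'')=Q(m',m^*)=0$ for all $m'$ and $m''$.

### H.1. The Construction

Set
$$B=(D+1)^\ell,\qquad b_i=B+(D+1)^{i-1},\qquad r=(D+1)B-1,$$
and let $A_m(s):=\prod_{i=1}^\ell(1+s^{b_i})^{m_i}$. Note that $b_i\le r$.

**Lemma 6** *One can compute a linear functional $\Lambda$ on formal power series in $s$, with rational coefficients, that vanishes on multiples of $s^{r+1}$ and satisfies $\Lambda(1/A_m)=Q(m)$ for all $m\in\mathbb N^\ell$.*

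**Proof** We have
$$\frac1{A_m(s)}=\sum_{\kappa\in\mathbb N^\ell}s^{\langle b,\kappa\rangle}\prod_i\binom{-m_i}{\kappa_i}.$$
The exponents with $|\kappa|\le D$ are at most $r$, and they are distinct by uniqueness of base-$(D+1)$ expansions. All other exponents exceed $r$. The products $\prod_i\binom{-m_i}{\kappa_i}$ with $|\kappa|\le D$ form a basis for the polynomials in $m$ of degree at most $D$. Let $\Lambda(s^{\langle b,\kappa\rangle})$ be the corresponding coefficient of $Q$, and let $\Lambda$ ignore all other powers of $s$. ■

Since $\Lambda(1)=Q(0)=0$, the kernel of $\Lambda$ contains $g_0:=1$ and $g_1:=1+s^{2r+1}$. Extend these to rational polynomials $g_0,\ldots,g_{2r+1}$ that span the polynomials of degree at most $2r+1$ in the kernel, allowing repetitions. By adding multiples of $g_1$, make each of them positive on $[0,\infty)$.

For parameters $(\xi,s,y,z)\in\mathbb R^\ell\times\mathbb R^3$, define
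$$\Phi:=\Big(\big(\xi_i(1+s^{b_i})\big)_{i\le\ell},\ \ (\xi_is^{r+1})_{i\le\ell},\ \ (s^l)_{l=r+1}^{2r+1},\ \ y,\ \ (zg_l(s))_{l=0}^{2r+1},\ \ yz\Big).$$
This map has $d=2\ell+3r+5$ coordinates. Let
$$W:=\{\xi\in\mathbb R_+^\ell:\ \max_i\xi_i\le1\ \text{ or }\ \min_i\xi_i=0\},$$
and put
$$Z:=\Phi(\mathbb R_+^{\ell+3}),\qquad V:=\Phi\big(\{(\xi,s,y,z)\in\mathbb R_+^{\ell+3}:\ \xi\in W\ \text{ or }\ yz=0\}\big).$$
The set $V$ is semialgebraic and can be computed from $Q_0$. Let $f=\operatorname{dist}(\cdot,V)$.

**Lemma 7** *The map $\Phi$ is injective, $V$ is closed, and $Z$ is the zero set in $\mathbb R_+^d$ of a nonnegative polynomial.*

**Proof** Over $\mathbb C$, the coordinates $s^{r+1}$ and $s^{r+2}$ determine $s$. The polynomials $1+s^{b_i}$ and $s^{r+1}$ are coprime, so $\xi_i$ is a polynomial in $s$ and the coordinates of $\Phi$. Both $y$ and $z$ are coordinates. Hence $\Phi$ is injective on $\mathbb C^{\ell+3}$.

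The same observations show that the polynomial ring in the parameters is generated by the coordinates together with $s$, which is integral over them. So $\Phi$ is a finite morphism. It is therefore proper, which makes $V$ closed, and its complex image is an algebraic set.

A real point of this image has a real preimage, by injectivity and complex conjugation. Thus $\Phi(\mathbb R^{\ell+3})$ is a real algebraic set, and so it is the zero set of a sum of squares. Finally, for real parameters, all coordinates of $\Phi$ are nonnegative exactly when all parameters are. ■

Let $\mathcal R:=\{P\circ\Phi:P\text{ a real polynomial}\}$. Every coordinate of $\Phi$ is a monomial in $\xi,y,z$ times a polynomial in $s$. Hence $\mathcal R$ is graded by the degrees in $\xi_1,\ldots,\xi_\ell,y,z$. In particular, it contains the homogeneous components of each of its elements.

**Lemma 8** *For $m\in\mathbb N^\ell$, the monomial $\xi^myz$ belongs to $\mathcal R$ if and only if $Q(m)=0$.*

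**Proof** The component of $\mathcal R$ of degree $(m,1,1)$ is $\xi^myz\,\mathcal M$, where $\mathcal M\subseteq\mathbb R[s]$ is spanned by the products
$$g_l(s)\,A_{m-\kappa}(s)\,s^{(r+1)|\kappa|}\,s^i,\qquad0\le\kappa\le m,\quad i=0\ \text{ or }\ i>r.$$
We claim that
$$\mathcal M=\{H\in\mathbb R[s]:\Lambda(H/A_m)=0\}.$$
Each spanning product either equals $g_lA_m$ or is divisible by $s^{r+1}$. This gives one inclusion.

For the other, $\mathcal M$ contains all polynomial multiples of $s^{r+1}A_m$ and of $s^{(r+1)(|m|+1)}$. Since $A_m(0)=1$, it contains all multiples of $s^{r+1}$. Now suppose that $\Lambda(H/A_m)=0$, and let $g$ be the truncation of $H/A_m$ at degree $r$. Then $g$ is a linear combination of the $g_l$, and $H\equiv gA_m\pmod{s^{r+1}}$. So $H\in\mathcal M$.

Taking $H=1$ and using Lemma 6 finishes the proof. ■

### H.2. A Solution Yields Certificates

Suppose that $m^*$ exists, and fix $\eta\in(0,1)$. Split $\xi=(\xi',\xi'')$ into two halves. Define
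$$S(\xi'):=\Big(\prod_i\xi_i'\Big)\sum_i\Big(\frac{\xi_i'}{1+\eta/2}\Big)^N,\qquad H(\xi):=(\xi')^{m^*}S(\xi'')+(\xi'')^{m^*}S(\xi').$$
Every exponent vector of $H$ is a zero of $Q$. By Lemma 8, $yzH(\xi)=P\circ\Phi$ for some polynomial $P$.

The polynomial $H$ is nonnegative on $\mathbb R_+^\ell$ and vanishes when any $\xi_i$ does. For $N$ large, it satisfies
$$H\le\eta\ \text{ on }W,\qquad H\ge1+1/\eta\ \text{ if }\ \min_i\xi_i\ge\eta\ \text{ and }\ \max_i\xi_i\ge1+\eta.$$
On $Z$ we have $w\ge1+s^{2r+1}+y+yz$. In particular, $P\le\eta w$ on $V$. We now bound $f$ on $Z$, with a constant $C$ that does not depend on $\eta$.

- If $\min_i\xi_i<\eta$ or $\max_i\xi_i<1+\eta$, move $\xi$ into $W$ by changing each coordinate by at most $\eta$. This moves $\Phi$ by at most $C\eta w$.
- If $z<\eta$, set $z=0$. This moves $\Phi$ by $z\sum_lg_l(s)+yz\le C\eta w$.
- In the remaining case, set $y=0$. This moves $\Phi$ by $y+yz\le yz(1+1/\eta)\le P$.

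Each move ends in $V$. So $P+C\eta w\ge f$ on $Z$, while $P+C\eta w\le(C+1)\eta w$ on $V$. By Lemmas 7 and 3, $f$ has a $2(C+1)\eta$-certificate.

### H.3. Certificates Yield a Solution

Suppose that $Q_0$ has no integer zero, and let $P$ be an $\eta$-certificate. Put $\tilde P=P\circ\Phi$. For $\xi\in[0,1]^\ell$ and $s,y,z\ge0$,
$$0\le\tilde P\le\eta\,(w\circ\Phi)=\eta\big(E_0(\xi,s)+y+E_1(s)z+yz\big)$$
for certain polynomials $E_0$ and $E_1$. Hence $\tilde P$ has degree at most one in each of $y$ and $z$. This holds identically, since the parameter region has nonempty interior.

Let $H(\xi,s)$ be the coefficient of $yz$ in $\tilde P$. Letting $y=z\to\infty$ gives $0\le H\le\eta$ on $[0,1]^\ell\times[0,\infty)$. A polynomial bounded on a ray is constant, so $H$ does not depend on $s$.

By the grading, $\xi^myz\in\mathcal R$ for every monomial $\xi^m$ that occurs in $H$. Lemma 8 forces $m=0$. Thus $H$ is a constant in $[0,\eta]$.

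Now fix $\xi=(2,\ldots,2)$ and $s=0$, and view $\tilde P$ as a function of $(y,z)$. Then
$$\tilde P(1,1)=\tilde P(1,0)+\tilde P(0,1)-\tilde P(0,0)+H\le C\eta,$$
because the three points on the right map into $V$. By Lemma 7, the point on the left maps to a fixed point outside the closed set $V$, where $f>0$. For small $\eta$, this contradicts $P\ge f$.

### H.4. Normalization

It remains to make $V$ adjustable. The polynomial map $\Phi$ sends the open cube $(0,1)^{\ell+3}$ into $V\cap(0,\infty)^d$. The image of this cube has the same affine hull as $V$. Hence the images of the differentials of $\Phi$ at rational points of the cube span the direction space of that hull.

The dimension of the hull can be computed from the coefficients of $\Phi$. By enumeration, we find rational points $\theta_1,\ldots,\theta_K$ of the cube whose differentials already span. The map
$$(\theta_1',\ldots,\theta_K')\mapsto\frac1K\sum_l\Phi(\theta_l')$$
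is a submersion onto the hull at $(\theta_1,\ldots,\theta_K)$. So it has a smooth right inverse near its value $\bar v$, which is a positive rational vector. Dividing each coordinate by the corresponding coordinate of $\bar v$ makes $V$ adjustable.

This rescaling changes $w$ and the distance to $V$ by bounded factors. It therefore does not affect whether certificates exist for all $\eta$. By Sections H.2 and H.3, they exist exactly when $Q_0$ has an integer zero. Theorem 2 now follows from Theorem 1. ■

## Appendix I. Difference Between Two Notions of Distance

The value $F_V(p)$ is at most the distance $\sum_i\|p_i-p_i'\|_1$ to any tuple $p'$ with $F_V(p')=0$. So our lower bounds hold in the usual testing model. The next lemma transfers the upper bounds, which we proved for every fixed $\varepsilon$.

**Lemma 9** *Let $V$ be closed, adjustable, and semialgebraic. For every $\beta\in(0,1)$ there is a $\theta>0$ such that, for large $k$, every $p$ with $F_V(p)\le\theta$ is within $C(V)\beta$ of a tuple $p'$ with $F_V(p')=0$.*

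**Proof** We first claim that $\operatorname{dist}((1-\beta)v,V)=o(|v|)$ as $|v|\to\infty$ in $V$. Otherwise, for some $c>0$ and all large $r$, we could select $v(r)\in V$ semialgebraically with $|v(r)|=r$ and $\operatorname{dist}((1-\beta)v(r),V)\ge cr$. But $v(r)/r$ converges, so $v((1-\beta)r)$ is within $o(r)$ of $(1-\beta)v(r)$. This is a contradiction.

Move each row to a nearest point $v_j\in V$. This changes the sum of the rows by at most $\theta k$. Call $v_j$ *heavy* if $|v_j|>\sqrt k$, and *light* otherwise. There are $O(\sqrt k)$ heavy rows. Replace each of them by a point of $V$ within $o(|v_j|)$ of $(1-\beta)v_j$.

Select each light row independently with probability $\beta$. By Chebyshev's inequality, some outcome $S$ satisfies
$$|S|=\beta k+o(k),\qquad\sum_{j\in S}v_j=\beta\sum_{j\text{ light}}v_j+o(k).$$
After discarding fewer than $K$ elements, we may assume that $K$ divides $|S|$.

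The rows outside $S$ now sum to $(1-\beta)\sum_jv_j+o(k)$. To restore the total $k\mathbf 1$, the rows in $S$ must have an average $u$ that lies in the affine hull of $V$ and satisfies $|u-\mathbf 1|\le\theta/\beta+o(1)$. If $\theta$ is a small enough multiple of $\beta$, then $u\in U$. Fill $S$ with equally many copies of each $\phi_l(u)$. The rows have moved by $O(\beta k)$ in total, and they now define a tuple with the property. ■
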